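# Soft Clustering of Well-Conditioned Bregman Mixtures in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Bregman clustering fits a mixture of $d$ members of an exponential family, and is usually attempted by local search. We give a convex relaxation with a global guarantee, requiring neither separability nor joint convexity of the divergence, and no separation between clusters. We assume independent samples from the mixture, a density on $\mathbb R^n$ or $\mathbb Z^n$ that can be evaluated, and a bound $\kappa$ on a condition number that controls each component's parameters, tails, and overlap with its own translates. In time $(nd\kappa/\epsilon)^{O(\log d)}$, the method returns a mixture of $O(d/\epsilon+d\log(n\kappa))$ members of the family whose expected log-likelihood is within $\epsilon$ of optimal. The main tool is a bound on random contractions of symmetric tensors, derived from strong subadditivity of von Neumann entropy. We also construct divergences with $n,\kappa\le d^{O(1)}$ for which statistical query algorithms have complexity $d^{\Omega(\log d)}$, so the exponent has optimal order in that model.

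## 1 Introduction

Each regular exponential family has an associated Bregman divergence, and fitting a mixture from the family amounts to *soft clustering* under that divergence (Banerjee et al., 2005). One EM procedure therefore serves all of these models, but it offers only local optimality. Cheng et al. (2013) developed convex relaxations for several *hard* forms of Bregman clustering and left the soft form open. We ask whether a single algorithm, with black-box access to the model, can solve the soft problem globally.

The marginal log-likelihood is concave in the mixing weights once candidate centers are fixed, so the difficulty lies in finding the candidates. Lashkari & Golland (2007) use the data points, which in high dimension can all be far from the true centers. Nowozin & Bakir (2008) generate candidates by solving a non-convex subproblem.

Algorithms with global guarantees have relied on the structure of particular families. Gaussian mixtures can be learned in polynomial time for fixed $d$ (Moitra & Valiant, 2010; Belkin & Sinha, 2010). For spherical Gaussians with known variance, Diakonikolas & Kane (2020) obtained time $\mathrm{poly}(nd/\epsilon)+(d/\epsilon)^{O(\log^2 d)}$, and Tuan & Hiep (2026) recently gave a polynomial-time density estimator. Kalavasis et al. (2026) treat location mixtures with slowly decaying characteristic functions. For binary product distributions, Feldman et al. (2008) and Chen & Moitra (2019) give algorithms whose exponents are polynomial in $d$. For broader classes of divergences there are coresets under curvature assumptions (Lucic et al., 2016), error rates for Lloyd iterations (Dreveton et al., 2024), and an analysis of empirical loss minimization (Sood & Shah, 2026). To our knowledge, no global guarantee in time subexponential in $d$ was available for general divergences.

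In this paper we give such a guarantee for well-conditioned mixtures with a density on $\mathbb R^n$ or $\mathbb Z^n$ (Theorem 3). The coordinates may be strongly dependent, the components may be multimodal, and the mixing weights are unrestricted. The outline of the algorithm is due to Diakonikolas & Kane (2020): estimate moments of the parameters, cover the points consistent with them, and fit weights. We contribute three results.

1. Moments of the exponentiated natural parameters can be estimated by bounded statistics, whatever the divergence (Lemma 4).
2. Semidefinite relaxations compute the cover with exponent $O(\log d)$, improving on $O(\log^2 d)$ (Theorem 5).
3. For some well-conditioned mixtures, statistical query algorithms require exponent $\Omega(\log d)$ (Theorem 7). In this model, the polynomial running time known for spherical Gaussians cannot extend to general divergences.

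## 2 Background

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $d\ge2$. For $g\in\mathbb N^n=\{0,1,\dots\}^n$ we write $|g|=\sum_u g_u$ and $z^g=\prod_u z_u^{g_u}$.

**Generative models.** Let $dx$ be Lebesgue measure on $\mathbb R^n$ or counting measure on $\mathbb Z^n$. A cluster with mean $\mu$ and natural parameter $\theta=\nabla F(\mu)$ has density

$$p_\theta(x)=e^{-D_F(x,\mu)}Z(x)=e^{\langle\theta,x\rangle-F^*(\theta)}\nu(x).\tag{1}$$

Here $\nu=e^{-F}Z$ is the carrier and $F^*(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(x)\,dx$, which may be infinite. We observe independent samples from $P=\sum_{j=1}^d q_jp_{\theta_j}$. Soft clustering seeks a mixture $\hat P$ maximizing $\mathbb E_P\log\hat P$, and its shortfall from the optimum is $\mathrm{KL}(P\|\hat P)$.

**Computation.** We count real arithmetic operations and evaluations of $\nu$ and $F^*$. A *statistical query* of tolerance $\tau$ submits a function $\varphi$ with values in $[-1,1]$ and receives any number within $\tau$ of $\mathbb E_P\varphi$ (Kearns, 1998).

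**Conditioning.** Fix an even $r\ge2$ and let $\mathcal G=\{g\in\mathbb N^n:|g|\le2r\}$. The default choice is $r=2\lceil(\log d)/2\rceil$.

**Definition 1.** *For $\kappa\ge2$, the density $p_\theta$ is $(\kappa,r)$-conditioned if*

- *(A1) $\|\theta\|_\infty\le\log\kappa$;*
- *(A2) $\mathbb E_{p_\theta}e^{\pm x_u/\kappa}\le e$ for each coordinate $u$ and both signs;*
- *(A3) $\int\min_{g\in\mathcal G}p_\theta(x+g)\,dx\ge\kappa^{-r}$.*

Condition (A2) implies $|\mathbb Ex_u|\le\kappa$ and $\mathbb Ex_u^2\le4\kappa^2$. Condition (A3) excludes binary data. It also excludes sufficient statistics confined to a surface, such as $(x,xx^\top)$ for Gaussians with unknown covariance. Some such restriction is needed, since those mixtures have statistical query complexity $n^{\Omega(d)}$ in high dimension (Diakonikolas et al., 2017). Three broad classes satisfy the definition.

**Proposition 2.** *Let $L\ge2$, and suppose $\|\theta\|_\infty\le L$ and $\mathbb E_{p_\theta}e^{\pm x_u/L}\le e$ for all $u$. In each case below, $p_\theta$ is $(\kappa,r)$-conditioned with $\kappa=(nrL)^{O(1)}$. In (a) and (b), the data are first multiplied by $36nrL$.*

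*(a) $p_\theta$ is log-concave on $\mathbb R^n$, with covariance at least $L^{-2}I$.*

*(b) $p_\theta$ is a density on $\mathbb R^n$, and with probability at least $1/2$ over $x\sim p_\theta$, its logarithm is $L$-Lipschitz on the unit ball around $x$.*

*(c) $\|\theta\|_\infty\le\log L$ and $\nu(x)=e^{V(x)}/\prod_ux_u!$ on $\mathbb N^n$, where $V$ changes by at most $\log L$ per unit step.*

*Proof.* In (a) and (b), take $\kappa=36nrL^2$. Rescaling gives (A1) and (A2). In the original units, the shifts in (A3) have length at most $1/(18nL)$. In case (b) the integral is thus at least $1/(2e)$.

For (a), pass to isotropic position, where each shift $h$ has length at most $1/(18n)$. An isotropic log-concave density $p$ is at least $2^{-7n}\sup p$ on the ball of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14). Hence

$$p\big((1-\tfrac1{2n})x+h\big)\ge p(x)^{1-1/(2n)}p(2nh)^{1/(2n)}\ge2^{-7/2}p(x).$$

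Minimizing over $h$ and integrating gives at least $2^{-9/2}\ge\kappa^{-r}$.

In (c), $\|x\|_1\le4nL$ with probability at least $1/2$. Starting from such an $x$, each of $2r$ upward steps reduces the density by a factor of at most $L^2(4nL+2r)$. So $\kappa=2L^4(4nL+2r)^2$ suffices. □

Subject to these bounds, case (a) includes log-concave Wishart models (the LogDet divergence) and Gaussians with known covariance truncated to a known convex set. Cases (b) and (c) require no convexity or weak dependence.

## 3 Soft Generative Clustering

**Theorem 3.** *Let $P$ be a mixture of at most $d$ members of (1), each $(\kappa,r)$-conditioned. Let $0<\epsilon\le1$ and $K=nd\kappa/\epsilon$. Given $d,\kappa,r,\epsilon$ and evaluation access to $\nu$ and $F^*$, Algorithm 1 uses*

$$K^{O(r)}\text{ samples}\quad\text{and}\quad K^{O(r+d^{1/r}\log d)}\text{ time}.$$

*With probability at least $0.9$, it returns a mixture $\hat P$ of $O(d/\epsilon+d\log(n\kappa))$ members of (1) with $\mathrm{KL}(P\|\hat P)\le\epsilon$. The samples can be replaced by statistical queries of tolerance $K^{-O(r)}$.*

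For the default $r$, both bounds are $K^{O(\log d)}$. For constant $r$, the sample size is polynomial.

---

**Algorithm 1** Soft Bregman clustering

1. Estimate the moment matrix (3) and compute its leading $d$-dimensional eigenspace $U$.
2. Solve the relaxations (4) to obtain a list of candidate natural parameters.
3. Maximize the likelihood over mixtures of the candidates, using the updates (9).

---

### 3.1 Moments for an Arbitrary Bregman Divergence

Translating $x$ multiplies $e^{\langle\theta,x\rangle}$ by a constant. This fact underlies the estimators of Robbins (1956); see also Lindsay (1989) for moment matrices of mixtures and Janzamin et al. (2014) for a differential version. For a general carrier, the resulting ratios $\nu(x-g)/\nu(x)$ can be unbounded, and the boundary of the support introduces bias. Both problems disappear if we use

$$\underline\nu(x)=\min_{g\in\mathcal G}\nu(x+g),\qquad \phi_g(x)=\frac{\underline\nu(x-g)}{\nu(x)},$$

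with $0/0=0$. This alters the mixing weights but preserves the parameters.

**Lemma 4.** *There are numbers $c_j\ge\kappa^{-3r}$ such that, for every $g\in\mathcal G$, we have $0\le\phi_g\le1$ and*

$$\mathbb E_P\phi_g=\sum_jq_jc_je^{\langle\theta_j,g\rangle}.\tag{2}$$

*Proof.* By definition $\underline\nu(x-g)\le\nu(x)$. In particular, the numerator of $\phi_g$ vanishes wherever the denominator does. Translation invariance of $dx$ then gives

$$\mathbb E_{p_{\theta_j}}\phi_g=\int\underline\nu(x-g)e^{\langle\theta_j,x\rangle-F^*(\theta_j)}dx=c_je^{\langle\theta_j,g\rangle},$$

where $c_j=\int\min_{h\in\mathcal G}\{p_{\theta_j}(x+h)e^{-\langle\theta_j,h\rangle}\}\,dx$. By (A1) and (A3), $c_j\ge\kappa^{-2r}\kappa^{-r}$. □

Put $z_j=e^{\theta_j}/(\kappa\sqrt n)$, with the exponential taken coordinatewise, so that $\|z_j\|\le1$. Let $\psi(z)=(z^g)_{|g|\le r}\in\mathbb R^N$, where $N\le(n+1)^r$. By (2), the matrix with entries $H_{gh}=(\kappa\sqrt n)^{-|g+h|}\mathbb E_P\phi_{g+h}$ is

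$$H=\sum_jq_jc_j\,\psi(z_j)\psi(z_j)^\top.\tag{3}$$

Let $\hat H$ be a symmetric estimate with operator norm error at most $\zeta$. Let $U$ be the span of its top $\min(d,N)$ eigenvectors. Since $H$ has rank at most $d$, Weyl's inequality gives $v^\top Hv\le2\zeta$ for every unit $v\perp U$. Therefore

$$\mathrm{dist}(\psi(z_j),U)^2\le2\zeta\kappa^{3r}/q_j.$$

### 3.2 Convex Relaxation for the Centers

It remains to search the set

$$S=\{z:\|z\|\le1,\ \mathrm{dist}(\psi(z),U)\le\delta\}.$$

**Theorem 5.** *Let $U\subseteq\mathbb R^N$ be any subspace of dimension at most $d$. Let $0<\eta<1$ and $\delta=(\eta/(2\sqrt n))^r/(64nd)$. In time $(nd/\eta)^{O(r+d^{1/r}\log d)}$ one can compute $(nd/\eta)^{O(d^{1/r}\log d)}$ points such that, with probability at least $0.99$, every element of $S$ is within $2\eta$ of one of them.*

The cover of Diakonikolas & Kane (2020) has exponent $O(r^2d^{1/r})$, with a base independent of $n$. For the default $r$ our exponent has optimal order, because $S$ can contain a unit ball of any dimension $k$ with $\binom{k+r}{r}\le d$, and this permits $k=\Omega(\log d)$.

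We will show that a few random projections determine a point of $S$, even after relaxation. For an order-$r$ tensor $u$, let $T_au$ be its contraction with $a\in\mathbb R^n$ in the first index. Set

$$m=\lceil28d^{1/r}\log(2d)\rceil,\qquad\Gamma=4d\sqrt n.$$

**Lemma 6.** *Let $V$ be a subspace of symmetric tensors in $(\mathbb R^n)^{\otimes r}$ with $\dim V\le d$. Draw $a_1,\dots,a_m$ independently and uniformly from $\{\pm1\}^n$. With probability at least $1/2$,*

$$\|u\|\le\Gamma\max_k\|T_{a_k}u\|\quad\text{for all }u\in V.$$

The lemma is proved in §4.

Identify $v\in\mathbb R^N$ with the linear functional $\tilde{\mathbb E}_v$ on polynomials in $w$ of degree at most $r$, defined by $\tilde{\mathbb E}_vw^g=v_g$. We relax the set of vectors $\psi(z)$ to the semidefinite set (Lasserre, 2001)

$$\mathcal M=\{v:\ v_0=1,\ \|v\|_\infty\le2,\ \tilde{\mathbb E}_v\pi^2\ge0\text{ whenever }\deg\pi\le r/2\}.$$

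Let $\xi=\eta/(8\Gamma)$. For each $y\in(\xi\mathbb Z)^m\cap[-2\sqrt n,2\sqrt n]^m$, solve the convex feasibility problem

$$v\in\mathcal M,\qquad\mathrm{dist}(v,U)\le2\delta,\qquad\tilde{\mathbb E}_v(\langle a_k,w\rangle-y_k)^r\le\xi^r\quad(k\le m).\tag{4}$$

If a solution is found, add $\tilde{\mathbb E}_vw$ to the list.

We prove Theorem 5 in three steps. Fix $z\in S$, and let $y$ be a grid point nearest to $(\langle a_k,z\rangle)_k$.

**1. Feasibility.** The vector $\psi(z)$ satisfies (4), with slack in the box, distance and projection constraints. Mix it with a small multiple of the moment vector of the uniform law on $[-1,1]^n$. That law's moment matrix is positive definite with short rational entries, so its least eigenvalue is at least $2^{-\mathrm{poly}(N)}$.

Within the hyperplane $v_0=1$, the feasible set therefore contains a ball of radius $2^{-\mathrm{poly}(N,\log(d/\eta))}$. The ellipsoid method finds a feasible point in $\mathrm{poly}(N,\log(d/\eta))$ steps. We impose this time limit at every grid point.

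**2. Every feasible point locates $z$.** Consider the linear map $L_zv=\tilde{\mathbb E}_v(w-z)^{\otimes r}$. Each of its $n^r$ entries has absolute value at most $2^r\|v\|$, so its operator norm is at most $(2\sqrt n)^r$. The subspace $V=L_zU$ does not depend on the $a_k$. Suppose the conclusion of Lemma 6 holds for it.

Let $v$ satisfy (4), and put $u=L_zv$. This tensor is within $\delta_1=\eta^r/(32nd)$ of $V$. Since each $T_{a_k}$ has operator norm at most $\sqrt n$,

$$\|u\|\le2\Gamma\sqrt n\,\delta_1+\Gamma\max_k\|T_{a_k}u\|.\tag{5}$$

To bound the contractions, we use the fact that nonnegative binary forms and univariate polynomials are sums of squares, in the manner of Barak et al. (2014). Fix $k$ and write $b(w)=\langle a_k,w-z\rangle$. The inequality $(s_1+s_2)^r\le2^{r-1}(s_1^r+s_2^r)$ and (4) give

$$0\le\tilde{\mathbb E}_vb^r\le(2\xi)^r.$$

For $s>0$, the binary form $s^{r-1}A^r+B^r/s-AB^{r-1}$ is nonnegative by Young's inequality. Substitute $A=b(w)b(w')$ and $B=\langle w-z,w'-z\rangle$. The result is a sum of squares of polynomials of degree at most $r/2$ in each of $w$ and $w'$. The functional $\tilde{\mathbb E}_v\otimes\tilde{\mathbb E}_v$ is nonnegative on such squares, since its moment matrix is a Kronecker product of positive semidefinite matrices. Applying it yields

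$$\|T_{a_k}u\|^2\le s^{r-1}(2\xi)^{2r}+\|u\|^2/s.$$

Take $s=4\Gamma^2$. Then $\Gamma\|T_{a_k}u\|\le\frac12(4\Gamma\xi)^r+\frac12\|u\|$, and (5) gives

$$\|u\|\le4\Gamma\sqrt n\,\delta_1+(4\Gamma\xi)^r=\eta^r/2+(\eta/2)^r\le\eta^r.$$

The function $s\mapsto s^r$ minus any of its tangent lines is a sum of squares. So for every unit vector $c$,

$$\big(\tilde{\mathbb E}_v\langle c,w-z\rangle\big)^r\le\tilde{\mathbb E}_v\langle c,w-z\rangle^r=\langle c^{\otimes r},u\rangle\le\eta^r.$$

Thus $\|\tilde{\mathbb E}_vw-z\|\le\eta$.

**3. Covering all of $S$.** One pass uses at most $(129nd/\eta)^m$ grid points and locates any fixed $z\in S$ with probability at least $1/2$. The set $S$ contains an $\eta$-net of size at most $(3/\eta)^n$. Repeat the procedure $\lceil n\log_2(3/\eta)\rceil+7$ times with fresh signs and take a union bound over this net. □

### 3.3 Convex Relaxation for the Weights

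We now complete the proof of Theorem 3. Set

$$B_0=12n\kappa\log\kappa,\qquad\alpha=\frac{\epsilon}{8dB_0},\qquad\eta=\frac{\epsilon}{32n\kappa^3},\qquad\zeta=\frac{\alpha\delta^2}{2\kappa^{3r}},$$

with $\delta$ as in Theorem 5. By Hoeffding's inequality, $K^{O(r)}$ samples estimate all the $\mathbb E_P\phi_g$ to within $\zeta/N$, with probability at least $0.99$. By §3.1, every $z_j$ with $q_j\ge\alpha$ then belongs to $S$.

For each point $\hat z$ of the cover, clip the coordinates of $\kappa\sqrt n\,\hat z$ to $[1/\kappa,\kappa]$ and take logarithms. Every component with $q_j\ge\alpha$ acquires a candidate $\hat\theta_j$ with

$$\|\hat\theta_j-\theta_j\|_1\le2n\kappa^2\eta=\epsilon/(16\kappa).\tag{6}$$

Condition (A2) says that $F^*(\theta_j\pm e_u/\kappa)\le F^*(\theta_j)+1$. By convexity,

$$|F^*(\theta_j+h)-F^*(\theta_j)|\le\kappa\|h\|_1\quad\text{whenever }\|h\|_1\le1/\kappa.\tag{7}$$

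Let $\mathcal L$ consist of the candidates satisfying $F^*(\theta\pm e_u/(2\kappa))\le F^*(\theta)+2<\infty$ for all $u$. By (6) and (7), every $\hat\theta_j$ passes this test, as does every true parameter. Passing implies $\|\nabla F^*(\theta)\|_\infty\le4\kappa$. Hence any two parameters in $\mathcal L\cup\{\theta_1,\dots,\theta_d\}$ satisfy

$$\Big|\log\frac{p_\theta(x)}{p_{\theta'}(x)}\Big|\le B(x):=2(\|x\|_1+4n\kappa)\log\kappa.\tag{8}$$

By (A2), $\mathbb EB^2\le B_0^2$ under each true component.

If $q_j\ge\alpha$, then $\mathrm{KL}(p_{\theta_j}\|p_{\hat\theta_j})\le2\kappa\|\hat\theta_j-\theta_j\|_1\le\epsilon/8$. There is at least one such $j$, so $\mathcal L$ is nonempty. For the remaining $j$, choose any $\hat\theta_j\in\mathcal L$; the divergence is at most $B_0$. Put $P^\circ=\sum_jq_jp_{\hat\theta_j}$. Joint convexity of relative entropy gives

$$\mathrm{KL}(P\|P^\circ)\le\epsilon/8+d\alpha B_0=\epsilon/4.$$

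Maximizing the expected log-likelihood over all mixing weights on $\mathcal L$ is thus a convex program that loses at most $\epsilon/4$.

#### 3.3.1 Optimization

To keep the solution sparse, we use greedy updates in the style of Li & Barron (1999). Let $\gamma=\epsilon^2/(120d)$, and start from $\hat P=p_\theta$ for any $\theta\in\mathcal L$. At each iteration consider

$$\hat P^+=\frac{\hat P+\lambda p_\theta}{1+\lambda},\qquad\theta\in\mathcal L,\quad\lambda\in\gamma\mathbb Z\cap[0,1].\tag{9}$$

Estimate every gain $\mathbb E_P\log(\hat P^+/\hat P)$ to within $\gamma$, and make the update with the largest estimate.

By (8), each integrand is bounded by $B$ in absolute value. Truncating it at $\pm2B_0^2/\gamma$ causes bias at most $\gamma/2$. So $K^{O(1)}\log(2|\mathcal L|)=K^{O(1)}$ fresh samples per iteration make all estimates accurate with probability at least $0.99$. Queries of tolerance $K^{-O(1)}$ also suffice.

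Let $\Delta=\mathbb E_P\log(P^\circ/\hat P)$, which is initially at most $B_0$. Suppose $\Delta\ge\epsilon/2$, and put $\tau=\frac12\min(1,\Delta)$. Since $\sum_j\log(1+s_j)\ge\log(1+\sum_js_j)$ for $s_j\ge0$, the gains of the $d$ updates $(\theta,\lambda)=(\hat\theta_j,\tau q_j)$ sum to at least

$$\mathbb E_P\log\Big(1+\tau\frac{P^\circ}{\hat P}\Big)-\tau\ \ge\ \frac{\tau\Delta}{1+\tau}-\frac{\tau^2}2\ \ge\ \frac{\Delta\min(1,\Delta)}5.$$

The first inequality uses concavity of the logarithm and $\log(1+\tau)\ge\tau-\tau^2/2$.

Rounding $\lambda$ upward to the grid loses at most $\gamma$, and estimation loses at most $2\gamma$. The chosen update therefore reduces $\Delta$ by at least $\Delta\min(1,\Delta)/(10d)$. Within $\lceil10d\log B_0\rceil+\lceil20d/\epsilon\rceil$ iterations, $\Delta$ falls below $\epsilon/2$, and we run exactly this many.

Because $\lambda=0$ is allowed, an update increases $\Delta$ by at most $2\gamma$, and it can do so only when $\Delta<\epsilon/2$. The output consequently satisfies

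$$\mathrm{KL}(P\|\hat P)=\mathrm{KL}(P\|P^\circ)+\Delta\le\epsilon/4+\epsilon/2+2\gamma\le\epsilon.$$

Each iteration adds at most one component. The running time follows from Theorem 5, and Theorem 3 is proved. □

## 4 Random Contractions of Symmetric Tensors

Lemma 6 is a quantitative relative of Green's (1989) hyperplane restriction theorem. A random contraction preserves squared norms in expectation, but its variance can be too large for matrix concentration with only $m$ draws. We reduce the variance by an operator scaling (cf. Gurvits, 2004), and use entropy to bound the distortion that the scaling causes.

Assume $V\ne\{0\}$, and let $T_i$ be the restriction of $T_{e_i}$ to $V$. Define

$$\Phi(\Lambda)=\sum_iT_i\Lambda T_i^\top,\qquad\Phi^*(W)=\sum_iT_i^\top WT_i.$$

If operators on $V$ are extended by zero, $\Phi$ is the partial trace over the first factor. Its adjoint $\Phi^*(W)$ is the compression of $I\otimes W$ to $V$. The proof has three steps.

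**1. An entropy inequality.** Let $\rho\succeq0$ have trace one and range in $V$, and put $\sigma=\Phi(\rho)$. Write $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$.

Since $V$ consists of symmetric tensors, the entropy $\mathsf S_k$ of a marginal of $\rho$ on $k$ factors depends only on $k$, and $\mathsf S_0=0$. Strong subadditivity (Lieb & Ruskai, 1973) states that $\mathsf S_{ABC}+\mathsf S_B\le\mathsf S_{AB}+\mathsf S_{BC}$ for disjoint sets of factors $A,B,C$. It follows that $\mathsf S_k$ is concave in $k$, so

$$\mathsf S(\rho)-\mathsf S(\sigma)\le\mathsf S(\rho)/r\le(\log d)/r.$$

For $s>0$, set $\Omega=I\otimes(\sigma+I/s)$. Let $(\rho_i,v_i)$ and $(\omega_l,w_l)$ be orthonormal eigenpairs of $\rho$ and $\Omega$. The numbers $\rho_i\langle v_i,w_l\rangle^2$ sum to one, and $\operatorname{tr}\rho^2\Omega^{-1}$ is the average of $\rho_i/\omega_l$ with these weights. By Jensen's inequality,

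$$\log\operatorname{tr}\rho^2\Omega^{-1}\ge-\mathsf S(\rho)-\operatorname{tr}\sigma\log(\sigma+I/s).$$

Now $\sigma$ has rank at most $nd$, and $x\log(x+1/s)\le x\log x+1/s$ for $x>0$. We conclude that

$$\log\operatorname{tr}\rho^2\Omega^{-1}\ge-\frac{\log d}r-\frac{nd}s.\tag{10}$$

**2. A scaling of bounded trace.** Let $C=e\,d^{1/r}$. Minimize

$$C\log\det(I+\Phi(\Lambda))-\log\det\Lambda$$

over positive definite $\Lambda$ on $V$ with $\operatorname{tr}\Lambda\le2nd$. A minimizer exists because the objective diverges as $\Lambda$ becomes singular. With $W=(I+\Phi(\Lambda))^{-1}$, the first-order condition is

$$C\Phi^*(W)=\Lambda^{-1}-\beta I,\qquad\beta\ge0,\tag{11}$$

where $\beta=0$ unless the trace constraint is active.

Put $s=\operatorname{tr}\Lambda$ and $\rho=\Lambda/s$, so that $I\otimes W=\Omega^{-1}/s$. Multiplying (11) by $\Lambda^2$ and taking traces gives $C\operatorname{tr}\rho^2\Omega^{-1}\le1$. Comparison with (10) yields

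$$-1-\frac{\log d}r\ge-\frac{\log d}r-\frac{nd}s,$$

so $s\le nd$. The constraint is inactive, and $\beta=0$. The operators $R_i=\sqrt C\,W^{1/2}T_i\Lambda^{1/2}$ therefore satisfy

$$\sum_iR_i^\top R_i=I,\qquad\sum_iR_iR_i^\top=CW^{1/2}\Phi(\Lambda)W^{1/2}\preceq CI.\tag{12}$$

**3. Concentration.** For a random sign vector $a$, let $R_a=\sum_ia(i)R_i$ and $Y=R_a^\top R_a$. Then

$$Y=I+\sum_{i<l}a(i)a(l)\,(R_i^\top R_l+R_l^\top R_i).$$

Thus $\mathbb EY=I$, and (12) gives, for every $v\in V$,

$$\mathbb E\|Yv\|^2\le\|v\|^2+2\sum_{i,l}\|R_i^\top R_lv\|^2\le(1+2C)\|v\|^2.$$

Take $\lambda=1/(1+2C)\ge1/(7d^{1/r})$. Since $Y\succeq0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-\lambda Y}\preceq e^{-\lambda/2}I$.

Let $Y_k=R_{a_k}^\top R_{a_k}$. Following Ahlswede & Winter (2002), apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ one summand at a time. This gives

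$$\mathbb E\operatorname{tr}e^{-\lambda\sum_kY_k}\le de^{-\lambda m/2}.$$

By Markov's inequality, $\sum_kY_k\succeq(m/4)I$ except with probability $de^{-\lambda m/4}\le1/2$. Evaluate this inequality at $\Lambda^{-1/2}u$, and use $W\preceq I$ and $\Lambda\preceq ndI$:

$$\max_k\|T_{a_k}u\|^2\ge\frac{\|u\|^2}{4Cnd}\ge\frac{\|u\|^2}{\Gamma^2}.$$

This proves Lemma 6. □

## 5 A Matching Lower Bound

**Theorem 7.** *Let $d$ be sufficiently large, and let $k$ be an integer with $1\le k\le(\log d)/24$. There are a family (1) with a Lebesgue density in dimension $n\le d$, and a random mixture $P$ of at most $d$ of its members, with the following properties.*

*(i) Every component is $(d^7,r)$-conditioned for all even $r$ with $2\le r\le\log d+2$.*

*(ii) Suppose an algorithm knows the family and makes at most $d^{\,kd^{1/(8k)}/20}$ statistical queries of tolerance $d^{-k}$. There are valid answers under which its output has total variation distance at least $1/2$ from $P$, with probability $1-o(1)$ as $d\to\infty$.*

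By Pinsker's inequality, such an output has KL error at least $1/2$. Taking $k=\lfloor(\log d)/24\rfloor$ shows that either the number of queries or the inverse tolerance must be $d^{\Omega(\log d)}$. Constant $k$ shows that inverse polynomial tolerance requires $\exp(d^{\Omega(1)})$ queries. Both regimes of Theorem 3 therefore have the right form.

The proof hides a linear congruence, as in parity lower bounds (Blum et al., 1994). It represents the congruence by parallel thin components, as in Diakonikolas et al. (2017). The additional difficulty is that Lemma 4 exposes low-order moments of the parameters. We mix several congruences so that these moments reveal almost nothing.

**1. The family.** Put

$$\ell=\lceil kd^{1/(8k)}/2\rceil,\qquad D=\binom{\ell+2k}{2k}.$$

Since $d^{1/(8k)}\ge20$, we have $\ell\ge10k$ and $D\le(e(\ell+2k)/(2k))^{2k}\le d^{1/4}$. Also $\ell^2/2\le D$, so $\ell\le2d^{1/8}$.

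Choose a prime $M\in[\sqrt d+1,4\sqrt d]$. Let $\mathcal Y=\{0,\dots,M-1\}^\ell$ and $n=(\ell+1)^2$. Define $\nu$ as the density of

$$x=d^5(1,y)^{\otimes2}+\chi,$$

where $y$ is uniform on $\mathcal Y$ and $\chi\sim\mathcal N(0,I_n)$ is independent. Then $F^*$ is finite everywhere and strictly convex. Under $p_\theta$, the variables remain independent, $\chi\sim\mathcal N(\theta,I_n)$, and $y$ has probability proportional to $\exp(d^5\langle\theta,(1,y)^{\otimes2}\rangle)$.

For $a\in\{1,\dots,M-1\}^\ell$ and any value $b$ attained by $\langle a,\cdot\rangle$ on $\mathcal Y$, let

$$\theta_{a,b}=-d^{-4}(-b,a)^{\otimes2}.$$

We have $\|\theta_{a,b}\|\le2\ell^2M^4d^{-4}\le1/d$. Under this parameter, $y$ has weight $\exp(-d(\langle a,y\rangle-b)^2)$. Its law is within total variation $M^\ell e^{-d}\le e^{-d/2}$ of the uniform law on $\{y\in\mathcal Y:\langle a,y\rangle=b\}$.

These components satisfy (A1) and (A2) with $\kappa=d^7$, since the entries of $d^5(1,y)^{\otimes2}$ are at most $16d^6$. Each component is an average of translates of the standard Gaussian density, and the integral in (A3) is concave in the density. That integral is therefore at least

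$$\mathbb E_{\chi\sim\mathcal N(0,I)}e^{-2r\|\chi\|_\infty-2r^2}\ge e^{-2r\sqrt{2\log(2n)}-2r^2}\ge d^{-7r}.$$

This proves (i).

**2. The random mixture.** For an index $s=(a,c)$ with $c\in\mathbb Z_M$, let

$$\mathcal Y_s=\{y\in\mathcal Y:\langle a,y\rangle\equiv c\pmod M\}.$$

Let $P_s$ be the average of $p_{\theta_{a,\langle a,y\rangle}}$ over $y\in\mathcal Y_s$. It has at most $\ell M$ distinct components. Below, $\mathbb E_s$, $\mathbb E_a$ and $\mathbb E_y$ denote uniform averages.

Consider probability vectors $w$ on the indices that satisfy

$$\sum_{s=(a,c)}w_s\pi(a)=\mathbb E_a\pi(a)\quad\text{for all polynomials }\pi\text{ of degree at most }2k.\tag{13}$$

They form a polytope defined by nonnegativity and $D$ equations, so each vertex has at most $D$ nonzero entries. The uniform vector belongs to this polytope. We can therefore draw a random vertex $w$ whose expectation is uniform.

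Set $P=\sum_sw_sP_s$. It has at most $D\ell M\le8d^{7/8}\le d$ components.

**3. Answers that do not depend on $w$.** Fix a query, regarded as a function $\varphi(y,\chi)$. Expanding it in orthonormal Hermite polynomials gives

$$\mathbb E_{\chi\sim\mathcal N(\theta,I)}\varphi(y,\chi)=\sum_{g\in\mathbb N^n}\varphi_g(y)\frac{\theta^g}{\sqrt{g!}},\qquad\sum_g\varphi_g(y)^2\le1.$$

When $\|\theta\|\le1/d$, the terms with $|g|>k$ contribute at most $(\sum_{i>k}d^{-2i}/i!)^{1/2}\le d^{-k-1}$. Let $\pi(y,a)$ be the sum of the other terms at $\theta=\theta_{a,\langle a,y\rangle}$. It is a polynomial in $a$ of degree at most $2k$, and $|\pi|\le2$ on the stated ranges.

We propose the answer $A(\varphi)=\mathbb E_a\mathbb E_y\pi(y,a)$. Define

$$E(s)=\mathbb E_{y\in\mathcal Y_s}\pi(y,a)-\mathbb E_y\pi(y,a).$$

By (13),

$$|\mathbb E_P\varphi-A(\varphi)|\le2e^{-d/2}+d^{-k-1}+\sum_sw_s|E(s)|.\tag{14}$$

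For any $h:\mathcal Y\to\mathbb R$, Fourier expansion on $\mathbb Z_M^\ell$ and Parseval's identity give

$$\mathbb E_s\big(\mathbb E_{y\in\mathcal Y_s}h-\mathbb E_yh\big)^2=\mathbb E_a\sum_{\lambda=1}^{M-1}|\hat h(\lambda a)|^2\le(M-1)^{1-\ell}\,\mathbb E_yh^2.\tag{15}$$

Write $\pi(y,a)=\sum_i\pi_i(y)e_i(a)$, using at most $D$ functions $e_i$ that are orthonormal under $\mathbb E_a$. Then $\sum_i\pi_i(y)^2\le4$. Cauchy–Schwarz and (15) imply

$$\mathbb E_s|E(s)|\le2\sqrt{D(M-1)^{1-\ell}}\le2d^{3/8-\ell/4}.$$

The first two terms of (14) total at most $d^{-k}/2$. Since $w$ has uniform expectation, Markov's inequality shows that $A(\varphi)$ is invalid with probability at most $4d^{k+3/8-\ell/4}$.

Fix the algorithm's random choices and run it with the answers $A(\varphi)$. Its queries and output are then independent of $w$. There are at most $d^{\ell/10}$ queries, so all answers are valid except with probability

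$$4d^{k+3/8-3\ell/20}\le4d^{-1/8}.$$

The oracle returns $A(\varphi)$ whenever that answer is valid, and the true expectation otherwise.

**4. A fixed output is inaccurate.** Rounding the appropriate entries of $x/d^5$ recovers $y$ with probability $1-o(1)$ under $P$. Let $Q$ be the image of the fixed output under this map to $\mathcal Y$. The image of $P$ is within $o(1)$ of $Q_w=\sum_sw_s\mathrm{Unif}(\mathcal Y_s)$. Since $w$ has at most $D$ nonzero entries,

$$\sum_y\min\{Q(y),Q_w(y)\}\le\sum_s\min\{Q(\mathcal Y_s),w_s\}\le\Big(D\sum_sw_sQ(\mathcal Y_s)\Big)^{1/2}.$$

As $\mathbb E_sQ(\mathcal Y_s)=1/M$, the right side has expectation at most $\sqrt{D/M}\le d^{-1/8}$. Markov's inequality and contraction of total variation under maps prove (ii). □

## 6 Conclusion

For well-conditioned mixtures whose densities can be evaluated, convex relaxation solves soft Bregman clustering to additive error $\epsilon$ in time $(nd\kappa/\epsilon)^{O(\log d)}$. The exponent has optimal order for statistical query algorithms. The guarantee assumes that the data come from the model, allows more than $d$ output components, and concerns likelihood rather than recovery of labels. The algorithm is theoretical and has not been evaluated experimentally. Two questions remain open here: whether exactly $d$ components can be returned in similar time, and whether binary data with a general carrier can be handled.
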